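# SHARP PARAMETER CONDITIONS FOR SHRINKING EXTRAGRADIENT ALGORITHMS FOR FIXED POINT, PSEUDOMONOTONE EQUILIBRIUM AND SPLIT NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider, in Hilbert spaces, a consistent system formed by countably many fixed-point closed demicontractive mappings, finitely many continuous pseudomonotone equilibrium problems of Lipschitz type and a split common null point problem. Arfat, Kumam, Khan and Ngiamsunthorn solved such a system by an inertial shrinking extragradient algorithm whose step size is fixed and whose resolvent parameters $m_k$ stay away from zero. We show that, when the Mann weights stay away from $1$, this algorithm converges for all data if and only if $\sum\gamma_k^4=\infty$ along the step sizes assigned to each bifunction and $\sum(1-\beta_k)^2\min\{1,m_k\}^4=\infty$, where $\beta_k$ are its relaxation parameters. We then give a second algorithm, with one evaluation of each resolvent per step, for which the last condition is replaced by $\sum m_k=\infty$. In infinite dimension this is optimal: if $\sum m_k<\infty$, no deterministic method using these resolvents converges for all data.

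**Key Words and Phrases:** Shrinking projection, vanishing resolvent parameters, pseudomonotone equilibrium problem, demicontractive mapping, split null point problem.

**2020 Mathematics Subject Classification:** 47H05, 47H10, 47J25, 65K15.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $C\subseteq\mathcal H_1$ be nonempty, closed and convex. A mapping $T:C\to C$ with $Fix(T)\ne\emptyset$ is $\Bbbk$-demicontractive, where $\Bbbk\in[0,1)$, if
$$\|Tx-p\|^2\le\|x-p\|^2+\Bbbk\|x-Tx\|^2\qquad(x\in C,\ p\in Fix(T)).$$
For $\Bbbk=0$ it is called quasi-nonexpansive. It is *fixed-point closed* if $z_k\to z$ and $z_k-Tz_k\to0$ imply $z=Tz$. This holds if $T$ is continuous or if $Id-T$ is demiclosed at $0$.

Given $\Bbbk$-demicontractive mappings $T_1,T_2,\dots$, fix $\kappa\in[\Bbbk,1)$ and $\lambda_n\in(0,1)$. The mappings $T_n'=\kappa Id+(1-\kappa)T_n$ are quasi-nonexpansive. Following [13], we combine them by
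$$Q_{k,k+1}=Id,\qquad Q_{k,n}=\lambda_nT_n'Q_{k,n+1}+(1-\lambda_n)Id\quad(n=k,\dots,1),\qquad S_k=Q_{k,1}.\tag{1.1}$$

The equilibrium problem for a bifunction $g:C\times C\to\mathbb R$ has the solution set
$$EP(g)=\{x\in C: g(x,y)\ge0\text{ for all }y\in C\}.$$
For pseudomonotone $g$ it is usually treated by extragradient steps [1, 11]. The split common null point problem [6], for maximal monotone operators $A_1$ on $\mathcal H_1$ and $A_2$ on $\mathcal H_2$ and a bounded linear operator $\hbar:\mathcal H_1\to\mathcal H_2$, has the solution set
$$\Omega=\{x\in\mathcal H_1:0\in A_1x,\ 0\in A_2(\hbar x)\}.$$

Arfat, Kumam, Khan and Ngiamsunthorn [2, Theorem 3.1] approximate a common solution of these three problems by the shrinking projection method of [14]. Their algorithm uses a fixed extragradient step size, Mann weights $\alpha_k\in[a^*,b^*]\subset(0,1)$, nonincreasing relaxation parameters $\beta_k\in(0,1)$, a summable inertial term, and resolvent parameters with
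$$\liminf_{k\to\infty}m_k>0.\tag{1.2}$$
Condition (1.2) is customary for projection methods, from Solodov and Svaiter [12] to the recent work of Uba [15].

More is known about vanishing parameters for other schemes. For one operator, Brézis and Lions [5] obtained weak convergence of the proximal point method when $\sum m_k^2=\infty$, and weak convergence of its averages when $\sum m_k=\infty$. Tikhonov regularization is a classical way to obtain norm convergence [8]. The preprint [16] studies viscosity iterations with vanishing resolvent parameters, under conditions that link the anchoring weights to the squares of these parameters, or to their first powers under an additional hypothesis.

The aim of this paper is to determine what can replace the parameter conditions of [2]. Under hypotheses (H1)–(H5) of Section 3 we prove the following.

1. The algorithm of [2] converges strongly as soon as three explicit series diverge (Theorem 3.1). If $\sup\alpha_k<1$, these conditions are also necessary for convergence on all data (Corollary 4.4). The resolvent parameters and the step sizes enter through their **fourth** powers.
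2. If the resolvents are evaluated at points that lag behind the iterates, then $\sum m_k=\infty$ suffices for the null point part (Theorem 3.5).
3. If $\sum m_k<\infty$, every deterministic method fails for some maximal monotone operator on an infinite-dimensional space (Theorem 4.3).

The third result adapts the resisting oracle technique of Nemirovsky and Yudin [9] to an infinite run. Park and Ryu [10] gave exact finite-horizon lower bounds for a constant parameter. The result concerns general monotone operators: for a subdifferential, Güler's method [7] produces a minimizing sequence already when $\sum\sqrt{m_k}=\infty$.

We also dispense with demiclosedness, weak continuity and summability of the inertial term. These relaxations come from the automatic norm convergence of shrinking projections, as in Bauschke, Chen and Wang [3], and we do not claim them as new.

## 2. Preliminaries

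We write $P_C$ for the metric projection onto $C$ and $J_m^A=(Id+mA)^{-1}$ for the resolvent of $A$.

**Assumption 2.1.** *The bifunction $g:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:*

*(A1) $g(x,y)\ge0$ implies $g(y,x)\le0$;*

*(A2) $g(x,y)+g(y,z)\ge g(x,z)-d_1\|x-y\|^2-d_2\|y-z\|^2$, where $d_1,d_2>0$;*

*(A3) $g$ is norm continuous on $C\times C$;*

*(A4) $g(x,\cdot)$ is convex.*

Conditions (A1) and (A2) give $g(x,x)=0$.

**Lemma 2.2** ([4]). *Every monotone subset of $\mathcal H\times\mathcal H$, where $\mathcal H$ is a Hilbert space, lies in the graph of a maximal monotone operator. If $A$ is maximal monotone and $m>0$, then $gra(A)$ is closed, $J_m^A$ is everywhere defined and firmly nonexpansive, and $Fix(J_m^A)=A^{-1}0$.*

**Lemma 2.3** (cf. [3, 14]). *Let $\mathcal H_1=C_1\supseteq C_2\supseteq\cdots$ be closed convex sets with nonempty intersection $C_\infty$, and let $x_k=P_{C_k}x_1$. Then $x_k\to P_{C_\infty}x_1$ and $\sum\|x_{k+1}-x_k\|^2<\infty$.*

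*Proof.* The sequence $\|x_k-x_1\|$ is bounded by $\operatorname{dist}(x_1,C_\infty)$. For $l\ge k$ we have $\|x_l-x_k\|^2\le\|x_l-x_1\|^2-\|x_k-x_1\|^2$. Hence the series converges and $(x_k)$ is Cauchy. Its limit lies in $C_\infty$, at distance at most $\operatorname{dist}(x_1,C_\infty)$ from $x_1$. □

**Lemma 2.4** ([1, 11]). *Let $g$ satisfy Assumption 2.1, and let $c\in C$ and $\gamma>0$. Put*
$$u=\arg\min_{y\in C}\{\gamma g(c,y)+\tfrac12\|c-y\|^2\},\qquad v=\arg\min_{y\in C}\{\gamma g(u,y)+\tfrac12\|c-y\|^2\}.$$
*Then, for $y\in C$ and $p\in EP(g)$,*
$$\gamma\big(g(c,y)-g(c,u)\big)\ge\langle c-u,y-u\rangle,\tag{2.1}$$
$$\|v-p\|^2\le\|c-p\|^2-(1-2\gamma d_1)\|u-c\|^2-(1-2\gamma d_2)\|u-v\|^2.\tag{2.2}$$

*Proof.* Inequality (2.1) is the optimality condition for $u$. We use in turn the optimality condition for $v$ together with $g(u,p)\le0$, then (A2), then (2.1) with $y=v$. This gives
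$$\langle c-v,p-v\rangle\le-\gamma g(u,v)\le-\langle c-u,v-u\rangle+\gamma d_1\|c-u\|^2+\gamma d_2\|u-v\|^2.$$
Expanding the two inner products gives (2.2). □

**Lemma 2.5.** *Let $p\in\bigcap_nFix(T_n)$, $v\in C$ and $r_{k,n}(v)=T_n'Q_{k,n+1}v-v$. For $1\le n\le k$ we have $Q_{k,n}v-v=\lambda_nr_{k,n}(v)$ and*
$$\|v-p\|^2-\|S_kv-p\|^2\ge\lambda_1\cdots\lambda_n(1-\lambda_n)\|r_{k,n}(v)\|^2.$$

*Proof.* The identity follows from (1.1). Put $\Lambda_n=\|v-p\|^2-\|Q_{k,n}v-p\|^2$, so that $\Lambda_{k+1}=0$. Since $T_n'$ is quasi-nonexpansive, expanding the square of the convex combination in (1.1) yields
$$\Lambda_n\ge\lambda_n\Lambda_{n+1}+\lambda_n(1-\lambda_n)\|r_{k,n}(v)\|^2.$$
Thus all $\Lambda_n$ are nonnegative, and iteration gives the estimate. □

## 3. Algorithm and convergence analysis

We work under the following hypotheses.

- (H1) $A_1$ and $A_2$ are maximal monotone on $\mathcal H_1$ and $\mathcal H_2$, respectively.
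- (H2) $\hbar:\mathcal H_1\to\mathcal H_2$ is bounded and linear, with adjoint $\hbar^*$.
- (H3) $g_1,\dots,g_M$ satisfy Assumption 2.1 with common constants $d_1,d_2$.
- (H4) The mappings $T_n:C\to C$ are $\Bbbk$-demicontractive and fixed-point closed, and $S_k$ is given by (1.1).
- (H5) $\Gamma:=\Omega\cap\bigcap_{i=1}^MEP(g_i)\cap\bigcap_{n=1}^\infty Fix(T_n)\ne\emptyset$.

**Theorem 3.1.** *Assume (H1)–(H5). The sequence $(x_k)$ of Algorithm 1 converges strongly to the point $P_\Gamma x_1$ of $\Gamma$ nearest to $x_1$, provided that:*

- *(D1) $\sum_k(1-\alpha_k)^2=\infty$;*
- *(D2) $\sum_{k:\,i(k)=i}\gamma_k^4=\infty$ for each $i\in\{1,\dots,M\}$;*
- *(D3) $\sum_k(1-\beta_k)^2\min\{1,m_k\}^4=\infty$.*

---

**Algorithm 1** (Inertial shrinking extragradient algorithm)

**Initialization:** Take $x_0,x_1\in\mathcal H_1$ and $C_1=\mathcal H_1$. Choose a bounded real sequence $(\Theta_k)$, indices $i(k)\in\{1,\dots,M\}$, and parameters with
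$$\alpha_k,\beta_k\in[0,1),\quad m_k>0,\quad 0<\gamma_k\le\gamma<\min\{\tfrac1{2d_1},\tfrac1{2d_2}\},\quad \delta>0,\quad\delta\|\hbar\|^2<2.$$

**Step 1.** Compute
$$\begin{cases}
b_k=x_k+\Theta_k(x_k-x_{k-1}),\qquad c_k=P_Cb_k;\\
u_k=\arg\min\{\gamma_kg_{i(k)}(c_k,y)+\frac12\|c_k-y\|^2:y\in C\};\\
v_k=\arg\min\{\gamma_kg_{i(k)}(u_k,y)+\frac12\|c_k-y\|^2:y\in C\};\\
w_k=\alpha_kv_k+(1-\alpha_k)S_kv_k;\\
y_k=\beta_kw_k+(1-\beta_k)J^{A_1}_{m_k}\big(w_k+\delta\hbar^*(J^{A_2}_{m_k}-Id)\hbar w_k\big).
\end{cases}$$

**Step 2.** Compute
$$C_{k+1}=\{z\in C_k:\|y_k-z\|\le\|b_k-z\|\},\qquad x_{k+1}=P_{C_{k+1}}x_1,$$
and return to Step 1 with $k+1$ in place of $k$.

---

**Remark 3.2.** This is Algorithm 1 of [2] with a variable step size and without the stopping test. Expanding $\|b_k-z\|^2$ gives the set $C_{k+1}$ used there. We have specified the index $i(k)$, which [2] leaves open. We have also inserted $P_C$, which changes nothing if $b_k\in C$; otherwise $g_i(b_k,\cdot)$ is undefined.

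The parameter conditions of [2] imply (D1)–(D3) whenever every index is used infinitely often. The proof in [2] takes each $T_n'$ to be nonexpansive, which implies the closedness required in (H4).

We use the notation
$$\rho_k=\hbar w_k-J^{A_2}_{m_k}\hbar w_k,\qquad w_k'=w_k-\delta\hbar^*\rho_k,\qquad \xi_k=J^{A_1}_{m_k}w_k'.$$

**Lemma 3.3.** *Let $p\in\Gamma$ and $\varrho=1-2\gamma\max\{d_1,d_2\}>0$. Put $\Delta_k=\|v_k-p\|^2-\|S_kv_k-p\|^2\ge0$ and*
$$U_k=\|b_k-c_k\|^2+\varrho\|u_k-c_k\|^2+\varrho\|u_k-v_k\|^2+(1-\alpha_k)\Delta_k,$$
$$V_k=(1-\beta_k)\big(\delta(2-\delta\|\hbar\|^2)\|\rho_k\|^2+\|w_k'-\xi_k\|^2\big).$$
*Then $\|w_k-p\|^2\le\|b_k-p\|^2-U_k$ and $\|y_k-p\|^2\le\|w_k-p\|^2-V_k$.*

*Proof.* The first estimate follows from $\|c_k-p\|^2\le\|b_k-p\|^2-\|b_k-c_k\|^2$, from (2.2), and from $\|w_k-p\|^2\le\|v_k-p\|^2-(1-\alpha_k)\Delta_k$.

Firm nonexpansiveness of $J_{m_k}^{A_2}$ gives $\langle\hbar w_k-\hbar p,\rho_k\rangle\ge\|\rho_k\|^2$. Hence
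$$\|w_k'-p\|^2\le\|w_k-p\|^2-\delta(2-\delta\|\hbar\|^2)\|\rho_k\|^2.$$
Also $\|\xi_k-p\|^2\le\|w_k'-p\|^2-\|w_k'-\xi_k\|^2$. Convexity of $\|\cdot\|^2$ now gives the second estimate. □

*Proof of Theorem 3.1.* Fix $p\in\Gamma$.

**Step 1.** *The algorithm is well defined and $(x_k)$ converges strongly.*

Each $C_k$ is closed and convex, and contains $\Gamma$ by Lemma 3.3. By Lemma 2.3,
$$x_k\to\bar x:=P_{C_\infty}x_1,\qquad\sum_k\|x_{k+1}-x_k\|^2<\infty.$$
Since $(\Theta_k)$ is bounded, we also have $\sum\|b_k-x_k\|^2<\infty$ and $b_k\to\bar x$.

**Step 2.** *The sequences $(U_k)$ and $(V_k)$ are square summable.*

From $x_{k+1}\in C_{k+1}$ we get $\|y_k-b_k\|\le2\|b_k-x_{k+1}\|$. By Lemma 3.3,
$$U_k+V_k\le\|b_k-p\|^2-\|y_k-p\|^2\le2\|b_k-p\|\,\|b_k-y_k\|\le4\|b_k-p\|\,\|b_k-x_{k+1}\|.$$
The right side is square summable by Step 1.

In particular $U_k\to0$, so $c_k,u_k,v_k\to\bar x$ and $\bar x\in C$. By Lemma 2.5 with $n=1$,
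$$\|w_k-v_k\|^2=(1-\alpha_k)^2\lambda_1^2\|r_{k,1}(v_k)\|^2\le\frac{\lambda_1}{1-\lambda_1}U_k.$$
Thus $w_k\to\bar x$ as well.

**Step 3.** *$\bar x\in EP(g_i)$ for every $i$.*

Step 2 gives $\sum\|u_k-c_k\|^4<\infty$. By (D2), there is a subsequence along which $i(k)=i$ and $\|u_k-c_k\|/\gamma_k\to0$. Divide (2.1) by $\gamma_k$ and pass to the limit along it. By (A3), $g_i(\bar x,y)\ge g_i(\bar x,\bar x)=0$ for all $y\in C$.

**Step 4.** *$\bar x\in Fix(T_n)$ for every $n$.*

Step 2 gives $\sum(1-\alpha_k)^2\Delta_k^2<\infty$. By (D1), $\Delta_k\to0$ along a subsequence. Along it, Lemma 2.5 gives $r_{k,n}(v_k)\to0$ for each fixed $n$. Therefore
$$z_k:=Q_{k,n+1}v_k=v_k+\lambda_{n+1}r_{k,n+1}(v_k)\to\bar x,\qquad T_n'z_k=v_k+r_{k,n}(v_k)\to\bar x.$$
Hence $z_k-T_nz_k\to0$, and (H4) applies.

**Step 5.** *$\bar x\in\Omega$.*

Put $E_k=\|\rho_k\|+\|w_k'-\xi_k\|$. Step 2 gives $\sum(1-\beta_k)^2E_k^4<\infty$. By (D3), $E_k/\min\{1,m_k\}\to0$ along a subsequence. Along it, $\xi_k\to\bar x$ and $\hbar w_k-\rho_k\to\hbar\bar x$, while both vectors
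$$\frac{w_k'-\xi_k}{m_k}\in A_1\xi_k,\qquad\frac{\rho_k}{m_k}\in A_2(\hbar w_k-\rho_k)$$
tend to $0$. The graphs are closed, so $\bar x\in\Omega$.

**Step 6.** *Identification of the limit.*

We have $\bar x\in\Gamma\subseteq C_\infty$, and $\bar x$ is the unique point of $C_\infty$ nearest to $x_1$. Hence $\bar x=P_\Gamma x_1$. □

Section 4 shows that, for $\sup\alpha_k<1$, condition (D3) cannot be weakened for Algorithm 1. To go further, we give each resolvent its own half-space and its own evaluation point.

---

**Algorithm 2** (Shrinking extragradient algorithm with lagged resolvents)

**Initialization:** Choose $x_0,x_1,C_1,\Theta_k,i(k),\alpha_k,\gamma_k,m_k$ as in Algorithm 1. Put $q_1=x_1$, $q_1'=\hbar x_1$ and $\theta_k=\min\{1,m_k\}$.

**Step 1.** Compute $b_k,c_k,u_k,v_k,w_k$ as in Algorithm 1, and
$$s_k=J^{A_1}_{m_k}q_k,\qquad s_k'=J^{A_2}_{m_k}q_k'.$$

**Step 2.** Compute
$$C_{k+1}=\{z\in C_k:\|w_k-z\|\le\|b_k-z\|,\ \|s_k-z\|\le\|q_k-z\|,\ \|s_k'-\hbar z\|\le\|q_k'-\hbar z\|\},$$
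$$x_{k+1}=P_{C_{k+1}}x_1,\qquad q_{k+1}=(1-\theta_k)s_k+\theta_kx_{k+1},\qquad q_{k+1}'=(1-\theta_k)s_k'+\theta_k\hbar x_{k+1},$$
and return to Step 1 with $k+1$ in place of $k$.

---

**Remark 3.4.** Each of the three conditions defining $C_{k+1}$ is an affine inequality in $z$. The norm of $\hbar$ is not needed, and $m_k$ need not be known before step $k$.

**Theorem 3.5.** *Assume (H1)–(H5), (D1), (D2) and*
$$\sum_km_k=\infty.$$
*Then the sequence $(x_k)$ of Algorithm 2 converges strongly to $P_\Gamma x_1$.*

*Proof.* By Lemma 3.3 and the nonexpansiveness of the resolvents, $\Gamma\subseteq C_k$ for all $k$. Steps 1–4 of the preceding proof apply with $w_k$ in place of $y_k$ and with $V_k$ omitted. Thus $x_k\to\bar x=P_{C_\infty}x_1$, and $\bar x$ solves all the equilibrium and fixed point problems. It remains to show that $\bar x\in\Omega$.

Since $\bar x\in C_{k+1}$, we have $\|s_k-\bar x\|\le\|q_k-\bar x\|$. Hence
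$$\|q_{k+1}-\bar x\|\le(1-\theta_k)\|q_k-\bar x\|+\theta_k\|x_{k+1}-\bar x\|.$$
As $\sum\theta_k=\infty$ and $x_k\to\bar x$, it follows that $q_k\to\bar x$, and so $s_k\to\bar x$.

We now test against the graph of $A_1$, as in the ergodic argument of [5]. Let $(a,a^*)\in gra(A_1)$. Since $(q_k-s_k)/m_k\in A_1s_k$, monotonicity gives
$$2m_k\langle a^*,s_k-a\rangle\le2\langle q_k-s_k,s_k-a\rangle\le\|q_k-a\|^2-\|s_k-a\|^2.$$
By convexity,
$$\|q_{k+1}-a\|^2\le\|s_k-a\|^2+\theta_k\big(\|x_{k+1}-a\|^2-\|s_k-a\|^2\big).$$
The last bracket tends to $0$, and $\theta_k\le m_k$. Therefore
$$\|q_{k+1}-a\|^2\le\|q_k-a\|^2-m_k\big(2\langle a^*,\bar x-a\rangle+o(1)\big).$$
Since $\sum m_k=\infty$, this forces $\langle a^*,\bar x-a\rangle\le0$. As $(a,a^*)$ is arbitrary, maximality gives $0\in A_1\bar x$.

The same argument with $q_k',s_k',\hbar x_k$ gives $0\in A_2(\hbar\bar x)$. We conclude as in Step 6 above. □

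## 4. Examples and sharpness results

We first construct a family of trajectories of the shrinking projection method in $\ell^2$, whose standard basis is $(e_k)$.

Let $R\subseteq\{2,3,\dots\}$, $t_1=1$ and $t_k\in(0,1]$, and suppose that
$$\sum_{k\in R}t_k<\infty,\qquad\sum_{k\notin R}t_k^2<\infty.$$
Put $a_1=0$, $a_2=e_1$, $f_1=2e_1$, and for $k\ge2$,
$$\begin{cases}
a_{k+1}=(1+t_k)a_k,\quad f_k=2t_ka_k,&k\in R;\\[3pt]
a_{k+1}=a_k+t_ke_k,\quad f_k=\dfrac{2t_k(a_k+e_k)}{1+\|a_k\|^2},&k\notin R.
\end{cases}$$
Note that $a_k\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$, that $\|a_k\|$ is strictly increasing, and that $\|a_k\|\ge1$ for $k\ge2$.

**Lemma 4.1.** *The sequence $(a_k)$ converges strongly to a point $\bar a$, and the following hold.*

*(i) $a_{k+1}$ is the point of least norm of $K_{k+1}=\{z:\|a_j+f_j-z\|\le\|a_j-z\|,\ 1\le j\le k\}$.*

*(ii) Put $\tau_k=\sum_{j\in R,\,j>k}t_j$. Put $\chi_k=\|a_k\|^2$ for $k\in R$, and $\chi_k=1$ otherwise. For all $N\ge1$ and $k\ge1$,*
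$$\langle f_k,N\bar a-a_k\rangle\ge\big(N(1+\tau_k)-1\big)t_k\chi_k,\qquad\|f_k\|^2\le4t_k^2\chi_k.$$

*(iii) Let $L\ge1$ and $\varepsilon_k>0$, with $\sum\varepsilon_k^2\le1$. Then $R$ and $(t_k)$ can be chosen so that*
$$\langle f_k,\bar a-a_k\rangle\ge L\|f_k\|^2+\varepsilon_k\qquad(k\ge1).$$

*Proof.* The $j$-th coordinate of $a_k$ is nonnegative, nondecreasing in $k$, and at most $t_j\prod_{i\in R}(1+t_i)$. It vanishes for $j\in R$. Hence $(a_k)$ converges in $\ell^2$.

(i) The $j$-th inequality reads $\langle f_j,z-a_j\rangle\ge\frac12\|f_j\|^2$. Direct substitution shows that $a_{j+1}$ satisfies it with equality. Since $f_j\in\operatorname{span}\{e_1,\dots,e_j\}$, we have for $l>j$
$$\langle f_j,a_l\rangle=\prod_{i\in R,\ j<i<l}(1+t_i)\ \langle f_j,a_{j+1}\rangle,\qquad\langle f_j,a_{j+1}\rangle\ge\langle f_j,a_j\rangle\ge0.\tag{4.1}$$
Thus $a_{k+1}\in K_{k+1}$.

If $k=1$ or $k\in R$, then $a_{k+1}$ is already the point of least norm of the $k$-th half-space. Otherwise let $z\in K_{k+1}$. By induction $\langle a_k,z-a_k\rangle\ge0$, and the $k$-th inequality is $\langle a_k+e_k,z-a_k\rangle\ge t_k$. Since $a_{k+1}=(1-t_k)a_k+t_k(a_k+e_k)$, we obtain
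$$\langle a_{k+1},z-a_k\rangle\ge t_k^2=\langle a_{k+1},a_{k+1}-a_k\rangle.$$
So $\langle a_{k+1},z-a_{k+1}\rangle\ge0$, which proves (i).

(ii) The bound on $\|f_k\|^2$ follows from the definition. By (4.1), $\langle f_k,\bar a\rangle\ge(1+\tau_k)\langle f_k,a_{k+1}\rangle$. For $k\ge2$ we use $\langle f_k,a_{k+1}\rangle\ge\langle f_k,a_k\rangle\ge t_k\chi_k$. For $k=1$ we use $a_1=0$ and $\langle f_1,a_2\rangle=2$.

(iii) Let $\vartheta=8L/(8L+1)$. Choose $1=k_0<k_1<\cdots$ with $\sum_{k\ge k_n}\varepsilon_k^2\le\vartheta^{4n}$. Put $R=\{k_1,k_2,\dots\}$ and
$$t_{k_n}=\vartheta^n,\qquad t_k=\varepsilon_k\vartheta^{-n}\quad(k_n<k<k_{n+1}).$$
Then $\sum_{k\in R}t_k<\infty$ and $\sum_{k\notin R}t_k^2\le1+\sum_n\vartheta^{2n}<\infty$. For $k_n\le k<k_{n+1}$ we have
$$\tau_k=8L\vartheta^n,\qquad t_k\le\vartheta^n,\qquad t_k\vartheta^n\ge\varepsilon_k.$$
Hence (ii) with $N=1$ gives
$$\langle f_k,\bar a-a_k\rangle-L\|f_k\|^2\ge t_k\chi_k(\tau_k-4Lt_k)\ge4Lt_k\vartheta^n\ge\varepsilon_k.\qquad\square$$

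**Theorem 4.2.** *Fix $M,d_1,d_2,\kappa,(\lambda_n)$ and the parameters of Algorithm 1, with $\Theta_k=0$. Suppose that either*

*(a) (D1) fails, or*

*(b) $\sup\alpha_k<1$ and one of (D2), (D3) fails.*

*Then there are data satisfying (H1)–(H5), on an infinite-dimensional separable space, and a starting point for which $(x_k)$ converges to a point outside $\Gamma$. The bifunctions can be taken monotone and weakly continuous, and the mappings $T_n$ quasi-nonexpansive with $Id-T_n$ demiclosed at $0$. In case (b) the mappings can also be taken continuous.*

*Proof.* In all cases we take $C=\mathcal H_1$, $\hbar=0$, $A_2=0$, $T_1=T$ and $T_n=Id$ for $n\ge2$. Then
$$w_k=v_k+\omega_k(Tv_k-v_k),\qquad\omega_k=(1-\alpha_k)\lambda_1(1-\kappa)\in(0,1).$$
We shall use the identity
$$\|v+f/\omega-p\|^2=\|v-p\|^2-\frac2\omega\Big(\langle f,p-v\rangle-\frac{\|f\|^2}{2\omega}\Big).\tag{4.2}$$

**Case (a).** Let $\mathcal H_1=\ell^2$, $A_1=0$, $g_i=0$ and $x_1=0$. Apply Lemma 4.1 with $R=\emptyset$ and $t_k=\omega_k$ for $k\ge2$. Put $p=N\bar a$ with $N=1+2/\omega_1$. Define
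$$Ta_k=a_k+f_k/\omega_k,\qquad Tz=p\ \text{ for all other }z.$$
By Lemma 4.1(ii), $\langle f_k,p-a_k\rangle\ge\|f_k\|^2/(2\omega_k)$. So by (4.2), $T$ is quasi-nonexpansive with $Fix(T)=\{p\}$. Since $\inf_k\|f_k\|/\omega_k>0$, the relation $z_n-Tz_n\to0$ forces $z_n\to p$. Hence $Id-T$ is demiclosed at $0$.

By Lemma 4.1(i) and induction, $x_k=a_k$ and $y_k=a_k+f_k$. Thus $x_k\to\bar a\ne p$.

**Case (b).** The idea is that $T$ cancels a small rotation at a cost that is quadratic in its angle, and Lemma 4.1(iii) absorbs any square summable cost.

**Step 1.** *The monotone data.*

Let $\mathcal H_1=\ell^2\oplus\mathbb C$, regarded as a real Hilbert space. Let $B(a,\zeta)=(0,\mathbf i\zeta)$, where $\mathbf i$ is the imaginary unit.

If (D3) fails, take $A_1=B$ and all $g_i=0$. Put
$$\mu_k=1,\qquad\nu_k=\beta_k+\frac{1-\beta_k}{1+\mathbf im_k}.$$

Otherwise (D2) fails for some index $i_0$. Take $A_1=0$ and $g_{i_0}(x,y)=d\langle Bx,y-x\rangle$, where $d=2\min\{d_1,d_2\}$, and let the other bifunctions vanish. The bifunction $g_{i_0}$ is monotone, weakly continuous and satisfies (A2). Put $\nu_k=1$, and
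$$\mu_k=1-\mathbf id\gamma_k-d^2\gamma_k^2\ \text{ if }i(k)=i_0,\qquad\mu_k=1\ \text{ otherwise}.$$

In either situation, the passage from $x_k$ to $v_k$ multiplies the coordinate $\zeta$ by $\mu_k$, and the passage from $w_k$ to $y_k$ multiplies it by $\nu_k$. Neither changes the $\ell^2$ coordinate. Moreover,
$$\Gamma=Fix(T)\cap\{\zeta=0\}.$$

Put $\pi_k=\nu_k^{-1}-\mu_k$ and $\varepsilon_k'=|\operatorname{Re}\pi_k|+|\pi_k|^2$. We claim that $(\varepsilon_k')$ is square summable. In the second situation this is clear, because $\pi_k=\mathbf id\gamma_k+d^2\gamma_k^2$ when $i(k)=i_0$, and $\pi_k=0$ otherwise.

In the first situation, $\sigma_k=(1-\beta_k)m_k^2/(1+m_k^2)$ is square summable, and
$$\operatorname{Re}(1-\nu_k)=\sigma_k<1,\qquad|1-\nu_k|^2\le\sigma_k.$$
Thus $\nu_k\ne0$ and $\nu_k\to1$. The identity $\pi_k=(1-\nu_k)+(1-\nu_k)^2/\nu_k$ now gives $\varepsilon_k'=O(\sigma_k)$, and the claim follows.

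**Step 2.** *The prescribed displacements.*

Choose $\varepsilon_k>0$ and $N>0$ with $\sum\varepsilon_k^2\le1$ and $\varepsilon_k'\le N\varepsilon_k$. Apply Lemma 4.1(iii) with $L=1/\inf_k\omega_k$. Fix $\eta>0$ with $\eta^2(1+L)N<1$, and set
$$F=\{\bar a\}\times[0,\eta],\qquad\hat v_k=(a_k,\mu_k\eta),\qquad h_k=(f_k,\pi_k\eta).$$
Let $p=(\bar a,t\eta)$ with $t\in[0,1]$. In both situations $\operatorname{Re}\big(\overline{\pi_k}(1-\mu_k)\big)\ge0$, since either $\mu_k=1$ or $\pi_k=1-\mu_k$. Hence $\operatorname{Re}\big(\overline{\pi_k}(t-\mu_k)\big)\ge-|\operatorname{Re}\pi_k|$, and
$$\langle h_k,p-\hat v_k\rangle-L\|h_k\|^2\ge\varepsilon_k-\eta^2(1+L)\varepsilon_k'>0.$$
By (4.2) and the compactness of $F$, there are numbers $\delta_k>0$ such that
$$\|\hat v_k+h_k/\omega_k-p\|\le\|\hat v_k-p\|-2\delta_k\qquad(p\in F).$$

**Step 3.** *The mapping $T$.*

The points $\hat v_k$ are distinct and converge to $(\bar a,\eta)\in F$, which is none of them. Choose pairwise disjoint closed balls $B_k$ centred at $\hat v_k$, with positive radii that are at most $\delta_k/2$ and tend to $0$. Then
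$$\|z+h_k/\omega_k-p\|\le\|z-p\|-\delta_k\qquad(z\in B_k,\ p\in F).\tag{4.3}$$
In particular $B_k\cap F=\emptyset$. Take continuous functions $\varphi_k:\mathcal H_1\to[0,1]$ that vanish outside $B_k$ and satisfy $\varphi_k(\hat v_k)=1$. Define
$$Tz=P_Fz+\sum_k\varphi_k(z)\big(z+h_k/\omega_k-P_Fz\big).$$
By (4.3) and convexity, $\|Tz-p\|\le\|z-p\|$ for all $z$ and all $p\in F$.

Outside the balls, $\|z-Tz\|=\operatorname{dist}(z,F)$. On $B_k$, inequality (4.3) with $p=P_Fz$ gives $\|Tz-P_Fz\|\le\|z-P_Fz\|-\delta_k$, so $\|z-Tz\|\ge\delta_k$. Hence $Fix(T)=F$.

If $z_n-Tz_n\to0$, then $(z_n)$ visits each $B_k$ only finitely often. Since the balls shrink to $(\bar a,\eta)$, we get $\operatorname{dist}(z_n,F)\to0$. Thus $Id-T$ is demiclosed at $0$.

Away from $(\bar a,\eta)$ the sum defining $T$ is locally finite, so $T$ is continuous there. At $(\bar a,\eta)$ it is continuous because it is quasi-nonexpansive.

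**Step 4.** *The iterates.*

Start from $x_1=(0,\eta)$. If $x_k=(a_k,\eta)$, then
$$v_k=\hat v_k,\qquad w_k=\hat v_k+h_k=(a_k+f_k,\eta/\nu_k),\qquad y_k=(a_k+f_k,\eta).$$
By induction $C_{k+1}=K_{k+1}\times\mathbb C$, and Lemma 4.1(i) gives $x_{k+1}=(a_{k+1},\eta)$. Therefore $x_k\to(\bar a,\eta)$, whereas $\Gamma=\{(\bar a,0)\}$. □

We turn to arbitrary methods. A *deterministic method with parameters bounded by $(m_k)$* acts on an unknown maximal monotone operator $A$ as follows. At step $k$ it chooses a point $q_k$ and a number $r_k\in(0,m_k]$, receives $J^A_{r_k}q_k$, and outputs a point $x_k$. All its choices are arbitrary functions of the answers already received. No linearity, continuity or memory restriction is imposed.

**Theorem 4.3.** *Let $\sum m_k<\infty$. For every deterministic method on $\ell^2\oplus\mathbb R$ with parameters bounded by $(m_k)$, there is a maximal monotone operator $A$ with $A^{-1}0\ne\emptyset$ such that the outputs do not converge, even weakly, to a zero of $A$.*

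*Proof.* **Step 1.** *Construction of the answers.*

We construct pairs $(s_k,s_k^*)\in\ell^2\times\ell^2$ and points $o_k\in\ell^2$, with $o_0=0$, such that
$$\{(s_j,s_j^*):j\le k\}\text{ is monotone},\qquad\langle s_j^*,s_j-o_k\rangle\ge1\quad(j\le k).\tag{4.4}$$
Suppose that at step $k$ the method chooses $q_k=(q,t)$ and $r=r_k$. Take a unit vector $n_k\in\ell^2$ orthogonal to $q$ and to all $s_j,s_j^*,n_j$ with $j<k$. The point $o_{k-1}$ will be a combination of these $n_j$, so $n_k\perp o_{k-1}$.

Consider the auxiliary pair $(o_{k-1}+\sqrt r\,n_k,\,-n_k/\sqrt r)$. It is monotonically related to all earlier pairs, because for $j<k$
$$\big\langle s_j^*+n_k/\sqrt r,\ s_j-o_{k-1}-\sqrt r\,n_k\big\rangle=\langle s_j^*,s_j-o_{k-1}\rangle-1\ge0.$$
By Lemma 2.2, there is a pair $(s_k,s_k^*)$ with $s_k+rs_k^*=q$ that is monotonically related to the earlier pairs and to the auxiliary pair. Put
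$$o_k=o_{k-1}+2\sqrt r\,n_k.$$
Since $q\perp n_k$, we have $\langle s_k,n_k\rangle=-r\langle s_k^*,n_k\rangle$. Therefore
$$0\le\big\langle s_k^*+n_k/\sqrt r,\ s_k-o_{k-1}-\sqrt r\,n_k\big\rangle=\langle s_k^*,s_k-o_k\rangle-1.$$
The inequalities in (4.4) for $j<k$ persist because $n_k\perp s_j^*$. This proves (4.4) at step $k$.

The auxiliary pair is now discarded. The answer given to the method is $(s_k,t_k)$, where $t_k=t/(1+r)$.

**Step 2.** *Two operators with the same answers.*

The vectors $n_k$ are orthonormal and $\sum r_k<\infty$. Hence $o_k$ converges to a point $o$, and $\langle s_k^*,s_k-o\rangle\ge1$ for all $k$. The set
$$G=\{((s_k,t_k),(s_k^*,t_k)):k\ge1\}$$
is monotone. Any maximal monotone extension of $G$ returns the answers of Step 1, since $(s_k,t_k)+r_k(s_k^*,t_k)=q_k$.

For $\epsilon\in\{1,-1\}$, add to $G$ the two pairs
$$((o,\epsilon),(0,-\epsilon)),\qquad((o,2\epsilon),(0,0)).$$
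The enlarged set is monotone. Indeed, the two new pairs are monotonically related to each other. Their monotonicity products with the $k$-th element of $G$ are at least
$$1+(t_k+\epsilon)(t_k-\epsilon)=t_k^2\qquad\text{and}\qquad1+t_k(t_k-2\epsilon)=(t_k-\epsilon)^2,$$
respectively.

Let $A^\epsilon$ be a maximal monotone extension of the enlarged set. It has the zero $(o,2\epsilon)$. By monotonicity against the first new pair, every zero $(z,\tau)$ of $A^\epsilon$ satisfies $\epsilon\tau\ge1$.

The method produces the same outputs for $A^{1}$ and $A^{-1}$. Their last coordinates cannot converge both to a number $\ge1$ and to a number $\le-1$. So the method fails for one of the two operators. □

**Corollary 4.4.** *Consider the class of all data satisfying (H1)–(H5), in arbitrary real Hilbert spaces.*

*(i) Let $\sup\alpha_k<1$. Algorithm 1 converges strongly to a point of $\Gamma$ for all data, all starting points and all bounded $(\Theta_k)$ if and only if (D2) and (D3) hold.*

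*(ii) Suppose that $A_1,A_2$ are accessible only through one evaluation of each resolvent at step $k$, with parameter at most $m_k$. A deterministic method converging strongly to a point of $\Gamma$ for all data exists if and only if $\sum m_k=\infty$.*

*Proof.* Part (i) follows from Theorems 3.1 and 4.2, since $\sup\alpha_k<1$ implies (D1). In (ii), sufficiency is Theorem 3.5, with constant $\alpha_k,\gamma_k$ and cyclic indices. Necessity is Theorem 4.3, with $A_1=A$ and all other constraints trivial. □

**Example 4.5.** Take $\alpha_k=\beta_k=\frac12$, $\gamma_k=\gamma$, cyclic indices, and $m_k=k^{-s}$ with $s\ge0$. Table 1 records when strong convergence is guaranteed for all data.

TABLE 1. Admissible decay of the resolvent parameters

| Result | Range of $s$ |
|---|---|
| Condition (1.2), used in [2] | $s=0$ |
| Algorithm 1 | exactly $0\le s\le1/4$ |
| Algorithm 2 | exactly $0\le s\le1$ |
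| Any deterministic method as in Corollary 4.4(ii) | impossible for $s>1$ |

## 5. Conclusions

For Mann weights bounded away from $1$, we have replaced the conditions of [2, Theorem 3.1] on step sizes, relaxation parameters and resolvent parameters by necessary and sufficient ones. Lagging the evaluation points of the resolvents lowers the requirement on $(m_k)$ to $\sum m_k=\infty$, which no deterministic method can weaken in general Hilbert spaces.

The necessity results use infinite-dimensional spaces. The mappings constructed in Theorem 4.2 are quasi-nonexpansive, and we do not claim that they are nonexpansive. The exact conditions for Algorithm 1 in finite dimension, for nonexpansive mappings, or when $\sup\alpha_k=1$ are not determined here.
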